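# Sharp Complexity Exponents for DIRECT and Random Linesearches Applied to Exact Penalty Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A constrained global optimization problem can be solved without derivatives by applying the DIRECT algorithm to an exact penalty function and refining the result by a local search. We determine how many function evaluations this approach needs to reach accuracy δ. We consider twice continuously differentiable problems in $n$ variables with a unique, nondegenerate global solution at which $m$ constraints are active, $1\le m\le n-1$. The penalty parameter is fixed and sufficiently small. On every such problem, a derivative-free linesearch along directions drawn uniformly from the unit ball, started near the solution, needs a number of evaluations of exact order $\delta^{-m/2}$ in probability. The worst-case cost of DIRECT is $\delta^{-(n-m)/2}$, up to a logarithm. For the combined method, in which each run of DIRECT is followed by one local search from its best point, the optimal worst-case exponent is $\min\{m,n-m\}/2$. The lower bound holds on one problem with quadratic data, however the effort is divided between the two phases.

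**Keywords** Global optimization · Exact penalty functions · Derivative-free minimization · DIRECT algorithm · Lower complexity bounds

## 1 Introduction

Exact penalty functions reduce a constrained global optimization problem to a single unconstrained one. Building on [2], Di Pillo, Lucidi and Rinaldi [1] turned this fact into a derivative-free method. A non-differentiable penalty function is minimized by DIRECT [3], and the point obtained is refined by the linesearch method of [4]; see also [5]. They proved that the penalty parameter is updated only finitely often. They also proved that, under second-order conditions, a global minimizer has a neighborhood of attraction for the local search [1, Theorem 4.1]. No rate of convergence is given there, and it is natural to ask how far these results can be strengthened on smooth nondegenerate problems.

Searches along random directions converge linearly on smooth strongly convex functions [6]. For Lipschitz functions, upper bounds on the cost of reaching an approximate Goldstein stationary point were recently obtained in [7, 8]; the bound of [7] on the number of tested points contains the tolerance to the power $1-n$. Known negative results concern failure of convergence, on ridges [9] or when too few directions are polled [10]. For partition methods, Munos [11] bounds the cost from above by counting nearly optimal cells. The corresponding accumulation of boxes in constrained branch-and-bound is studied in [12]. Such counts do not show that DIRECT actually visits those cells. To our knowledge, matching upper and lower rates on exact penalty functions were not available for either phase.

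We consider $C^2$ problems with a unique nondegenerate solution, $1\le m\le n-1$ active constraints, and a fixed, sufficiently small penalty parameter. We prove the following:

- DIRECT, with a suitable resolution, reaches accuracy δ in $O(\delta^{-(n-m)/2}\log(1/\delta))$ evaluations. On an explicit quadratic problem it needs $\Omega(\delta^{-(n-m)/2})$.
- On **every** such problem, the linesearch with uniform random directions, started near the solution, has error of exact order $k^{-2/m}$ in probability after $k$ iterations. The attraction established in [1] therefore cannot be upgraded to a linear rate, or to any power rate independent of $m$.
- If each run of DIRECT is followed by one local search from its best point, the best worst-case cost is $\delta^{-\min\{m,n-m\}/2+o(1)}$. For $m=n/2$ the exponent is $n/4$.

Thus the global phase is slowed by the dimension of the active manifold, and the local phase by its codimension. We analyze the original division rule of DIRECT and random directions. Deterministic direction sequences and the modified DIRECT of [13], which is used in the experiments of [1], are not covered.

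Section 2 fixes the assumptions and describes the penalty function near the solution. Sections 3 and 4 treat the global and the local search, and Sect. 5 their combination. Conclusions are given in Sect. 6.

## 2 Preliminaries

We consider the problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad x_L\le x\le x_U, \tag{1}$$

where $f$ and $g$ are twice continuously differentiable on $\mathbb R^n$ and the bounds are finite. Write the bounds as $s_j(x)\le0$, choose $\mu_j>0$, and let $\mathcal D=\{x: s_j(x)\le\mu_j,\ j=1,\dots,2n\}$. We scale the variables so that $\mathcal D$ is a cube with unit sides. Let $G$ collect $g$ and the functions $s_j/(\mu_j-s_j)$. For $1<q<\infty$, the penalty function of [1] is

$$P(x)=f(x)+\frac1\varepsilon\|G(x)^+\|_q$$

in the interior of $\mathcal D$, and $P=+\infty$ elsewhere.

**Assumption 2.1** Problem (1) has a unique global solution $x^\star$.

**Assumption 2.2** Exactly $m$ constraints, bounds included, are active at $x^\star$, where $1\le m\le n-1$. Their gradients are linearly independent, their multipliers are positive, and the Hessian of the Lagrangian is positive definite on the tangent space.

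Both assumptions are in force throughout. The second is unaffected by replacing $s_j$ with $s_j/(\mu_j-s_j)$. Let $G_A$ be the active part of $G$ and let $\lambda>0$ be its multiplier.

By [1, Theorem 2.1], if the Mangasarian–Fromovitz condition holds at all global solutions of (1), then for all small ε these solutions are exactly the global minimizers of $P$. We fix an ε with this property and with $\varepsilon\|\lambda\|_{q/(q-1)}<1$. We normalize $x^\star=0$ and $f(x^\star)=0$, and call $x$ a *δ-solution* if $P(x)\le\delta$, where $0<\delta\le 1/2$.

We also fix a compact level set $\mathcal L=\{P\le P_0\}$, with $P_0\ge1$ as large as needed. The letters $c,C$ denote positive constants. They may depend on the problem, on $P_0$, and on fixed parameters and exponents, but not on δ, on the budget or on the starting point. The Euclidean norm is denoted by $|\cdot|$.

Factor the Jacobian of $-G_A$ at $0$ as $BJ$, where $B$ is invertible and $J\in\mathbb R^{m\times n}$ has orthonormal rows. Put

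$$w(x)=-B^{-1}G_A(x),\qquad Q=f+\langle\lambda,G_A\rangle,\qquad \psi(w)=\langle\lambda,Bw\rangle+\frac1\varepsilon\|(-Bw)^+\|_q .$$

Then $Dw(0)=J$, $Q(0)=0$ and $\nabla Q(0)=0$. The function ψ is convex and positively homogeneous, and $c|w|\le\psi(w)\le C|w|$ by the choice of ε. Near $0$ we have

$$P(x)=Q(x)+\psi(w(x)), \tag{2}$$

which is a standard example of partial smoothness [14]. We write

$$r=|x|,\qquad \rho=\psi(w(x)),\qquad \ell=\sqrt{P(x)}.$$

**Lemma 2.1**

(i) *On $\mathcal L$ we have $c(r^2+\rho)\le\ell^2\le C(r^2+\rho)$, $\rho\le Cr$ and $|Jx|\le C\ell^2$.*

(ii) *Near $0$ we have $\langle\nabla Q(x),x\rangle+\rho\ge\ell^2/2$.*

(iii) *For $x$ near $0$, $|t|$ small and $|d|\le1$, with $w=w(x)$,*

$$\begin{aligned}P(x+td)-P(x)&=t\langle\nabla Q(x),d\rangle+\psi(w+tDw(x)d)-\psi(w)+O(t^2)\\&=\psi(w+tJd)-\psi(w)+O\big((r+|t|)|t|\big).\end{aligned}$$

*The last expression is also valid for $\rho(x+td)-\rho(x)$.*

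*Proof* Since $\nabla^2Q(0)$ is positive definite on $\ker J$, the matrix $\nabla^2Q(0)+CJ^{\mathsf T}J$ is positive definite for large $C$. As $w(x)=Jx+O(r^2)$, it follows that $cr^2-C\rho^2\le Q\le Cr^2$ near $0$. With (2), this gives (i) near $0$. On the rest of $\mathcal L$, (i) follows from compactness and the uniqueness of the minimizer.

Next, $\langle\nabla Q(x),x\rangle+\rho=2Q+\rho+o(r^2)=\ell^2+Q+o(r^2)$, which gives (ii). Part (iii) follows from Taylor's formula and the Lipschitz continuity of ψ. □

## 3 The Global Search

DIRECT [3] maintains a partition of $\mathcal D$ into boxes, with $P$ evaluated at their centers. To *divide* a box with center $x$ and longest side $h$, it evaluates $P$ at $x\pm(h/3)e_i$ for every longest side $i$. It trisects the box along the coordinate that gave the lowest sample, then trisects the middle part along the next best coordinate, and so on. We regard a division, which costs at most $2n$ evaluations, as one operation.

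A box with center $x$ and diameter Δ is *potentially optimal* if it minimizes $P(x)-L\Delta$ over the partition for some $L>0$. In the *basic rule with resolution ζ*, each iteration divides one potentially optimal box of each diameter $\Delta\ge\zeta$ for which there is one.

Our lower bound uses only the following property of the selection. It also holds with a positive balance parameter and with any treatment of ties.

**(S)** When a box is selected, no box of equal or larger diameter has a strictly lower center value.

The upper bound is an instance of the counting argument of [11].

**Proposition 3.1** *With a budget of $N\ge2$ evaluations, the basic rule with resolution $N^{-2}$ finds a point where $P\le C(\log N/N)^{2/(n-m)}$.*

*Proof* A box containing $0$ has its center in $\frac12\mathcal D$, where $P$ is Lipschitz. Hence there is an $L$ such that all these boxes satisfy $P(x)\le L\Delta$. A box minimizing $P(x)-L\Delta$ then satisfies the same inequality.

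Let $\Delta_0\ge N^{-2}$. As long as the best value exceeds $L\Delta_0$, each iteration therefore divides a box with $P(x)\le L\Delta$ and $\Delta>\Delta_0$. If such a box has longest side $h$, its center belongs to a fixed lattice of mesh $h/3$. By Lemma 2.1(i), the center also satisfies $|x|\le C\sqrt h$ and $|Jx|\le Ch$. Comparing volumes, there are at most $Ch^{-(n-m)/2}$ such boxes.

Summing over the possible values of $h$, the best value is at most $L\Delta_0$ after $C\Delta_0^{-(n-m)/2}$ iterations. Each iteration costs $O(\log N)$ evaluations, and the claim follows. □

For the lower bound, write $x=(z,y,v)\in\mathbb R\times\mathbb R^{n-m}\times\mathbb R^{m-1}$ and consider

$$\min\ z-\tfrac12|y|^2+\sum_j v_j\quad\text{s.t.}\quad |y|^2-z\le0,\quad -v\le0. \tag{3}$$

The bounds are chosen so that $\mu_j=1/16$ and $\mathcal D=[-\frac18,\frac78]\times[-\frac12,\frac12]^{n-1}$. The solution is $0$, all $m$ multipliers equal $1$, and $Q=|y|^2/2$. Thus Assumptions 2.1 and 2.2 hold.

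We take $\varepsilon\le1/(5m)$. With $\varphi(t)=\max\{t,-4t\}$, we then have

$$P(x)\ge\tfrac12|y|^2+\varphi(z-|y|^2)+\sum_j\varphi(v_j), \tag{4}$$

so ε meets the requirements of Sect. 2. Also $P\ge f$, with equality exactly at feasible points.

Let $h_k=3^{-k}$. A *level-$k$ cube* is a cell of the regular grid of side $h_k$ in $\mathcal D$. The sides of any box in the partition take at most two consecutive values $h_j,h_{j+1}$. Consequently, at any time, a level-$k$ cube either has been divided or is contained in a current box.

The level-$k$ interval of the $z$-axis that contains $0$ has center

$$z_k=3h_k/8\quad(k\text{ even}),\qquad z_k=h_k/8\quad(k\text{ odd}).$$

Thus $z_{k+1}=z_k-h_{k+1}$ for even $k$, and $z_{k+1}=z_k$ for odd $k$.

Call $y\in[-\frac12,\frac12]^{n-m}$ *ternary* if it lies in $h_j\mathbb Z^{n-m}$ for some $j$. The $y$-part of every center is ternary. For ternary $y$, let $[y]_k$ be the nearest point of $h_k\mathbb Z^{n-m}$, and let $Y_k(y)$ be the level-$k$ cube with center $(z_k,[y]_k,0)$. Rounding changes each coordinate by at most $h_k/2$, and at most doubles its modulus.

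The next lemma says that cubes far from the solution are divided before cubes near it. Put $R_k=\sqrt{h_k/32}$ and $\Theta=5\sqrt n$.

**Lemma 3.1** *Let DIRECT be applied to Problem (3) with a selection satisfying (S). Let $b,y$ be ternary with $\Theta|b|<|y|\le R_k$. If $Y_k(b)$ has been divided, then so has $Y_k(y)$.*

*Proof* We show by induction on $j\le k$ that $Y_j(y)$ is divided no later than $Y_j(b)$. For $j=0$ the two cubes coincide.

Let $j<k$, and consider the iteration that selects $Y_{j+1}(b)$. By induction, $Y_j(y)$ has already been divided. Suppose that $Y_{j+1}(y)$ has not. Then it lies in a current box $X\subsetneq Y_j(y)$.

The center of $X$ has the form $(\tilde z,\tilde y,0)$, where each coordinate of $\tilde y$ is taken from $[y]_j$ or from $[y]_{j+1}$. Both $|\tilde y|^2$ and $|[y]_j|^2$ are at most $4|y|^2\le h_k/8\le z_{j+1}$.

We claim that $\tilde z=z_{j+1}$. This is clear for odd $j$. For even $j$, consider the samples taken when $Y_j(y)$ was divided, and let $f_0$ be the value of $f$ at its center.

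- The sample $(z_{j+1},[y]_j,0)$ is feasible and has value $f_0-h_{j+1}$.
- A move in $y$ lowers $f$ by at most $h_{j+1}(|[y]_j|+h_{j+1}/2)<h_{j+1}$.
- A downward move in $v$ lowers $f$ by $h_{j+1}$ but is infeasible.
- The remaining moves increase $f$.

So the first trisection was along $z$, which proves the claim.

The center of $X$ is therefore feasible, with value $z_{j+1}-|\tilde y|^2/2$. The center of $Y_{j+1}(b)$ has value at least $z_{j+1}-|[b]_{j+1}|^2/2$. By (S), $|\tilde y|\le|[b]_{j+1}|$.

If $[b]_{j+1}\ne0$, then $|b|\ge h_j/6$, and

$$|\tilde y|\ge|y|-\sqrt n\,h_j/2\ge|y|-3\sqrt n\,|b|>2|b|\ge|[b]_{j+1}|,$$

a contradiction. Hence $\tilde y=[b]_{j+1}=0$. The current boxes $X$ and $Y_{j+1}(b)$ then have the same center and coincide. So $Y_{j+1}(y)=Y_{j+1}(b)$, which completes the induction. □

**Theorem 3.1** *Let DIRECT be applied to Problem (3) with $\varepsilon\le1/(5m)$ and a selection satisfying (S). After $N$ evaluations, every best center $\hat x$ satisfies*

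$$|\hat x|\ge cN^{-1/(n-m)},\qquad P(\hat x)\ge cN^{-2/(n-m)}.$$

*Proof* By Lemma 2.1(i) it suffices to prove the first inequality. Write $\hat x=(\hat z,b,\hat v)$. Let $k$ be the least index such that $|b|\ge R_k/(4\Theta)$ or $Y_k(b)$ has not been divided.

If $Y_k(b)$ has not been divided, one of the following holds:

(a) $\hat x$ is the center of a box containing $Y_k(b)$, so that $\hat z\ge z_k$ and $\hat v=0$;

(b) $\hat x\notin Y_k(b)$, so that $\hat z\ge z_k+h_k/2$, or $\hat z\le-h_k/8$, or $|\hat v_j|\ge h_k/2$ for some $j$.

In both cases $|\hat x|\ge h_k/8$. Moreover, (4) and $z_k\le h_k/2$ give

$$P(\hat x)\ge z_k-|b|^2/2. \tag{5}$$

Fix a large constant $k_0$. If $k\le k_0$, we have shown that $|\hat x|\ge c$.

Let $k>k_0$. Then $Y_{k-1}(b)$ has been divided and $|b|<R_{k-1}/(4\Theta)$. By Lemma 3.1, $Y_{k-1}(y)$ has been divided for every

$$y\in h_{k-1}\mathbb Z^{n-m}\quad\text{with}\quad R_{k-1}/4\le|y|\le R_{k-1}.$$

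There are at least $ch_k^{-(n-m)/2}$ such $y$. Hence $R_k\ge cN^{-1/(n-m)}$.

For any such $y$, the point $(z_k,y,0)$ has been evaluated, either as the center of $Y_{k-1}(y)$ or during its division. This point is feasible, since $|y|^2\le3h_k/32\le z_k$. Its value is $z_k-|y|^2/2<z_k-|b|^2/2$. Since $\hat x$ is a best center, (5) must fail. So $Y_k(b)$ has been divided, and the definition of $k$ gives $|b|\ge R_k/(4\Theta)\ge cN^{-1/(n-m)}$. □

## 4 The Local Search

We return to a general problem satisfying Assumptions 2.1 and 2.2. We use the expansion linesearch of [4], with factor $2$ and random directions.

**Algorithm LS.** *Data:* $x^0\in\mathcal L$, $\nu>0$, $\alpha^0=1$. For $k=0,1,\dots$:

1. Draw $d^k$ uniformly from the unit ball, independently of the past. Call a step $t$ *acceptable* if $P(x^k+td^k)\le P(x^k)-\nu t^2$.
2. If neither $\alpha^k$ nor $-\alpha^k$ is acceptable, the iteration *fails*. Set $t^k=0$ and $\alpha^{k+1}=\alpha^k/2$.
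3. Otherwise, take the first acceptable one of $\alpha^k,-\alpha^k$, and double it as long as the doubled step is acceptable. Call the result $t^k$ and set $\alpha^{k+1}=|t^k|$.
4. Set $x^{k+1}=x^k+t^kd^k$.

The iterates satisfy the sufficient decrease condition of [1, Theorem 4.1]. Write $r_k,\rho_k,\ell_k$ for the values of $r,\rho,\ell$ at $x^k$. Then $\ell_k$ is nonincreasing and $|t^k|\le\ell_k/\sqrt\nu$. Hence $\alpha^k\le\alpha_{\max}:=\max\{1,\sqrt{P_0/\nu}\}$. The number of doublings exceeds the number of failures by at most a constant, so $k$ iterations use between $k$ and $4k+C$ evaluations.

The estimates below hold from any *state* $(x,\alpha)$ with $x\in\mathcal L\setminus\{0\}$ and $0<\alpha\le\alpha_{\max}$. Almost surely, no later iterate equals $0$. In one-step statements we drop the index, and primes denote the next state. The symbol $\bar\ell\le 1/2$ denotes a small positive constant, which we decrease finitely many times.

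We call $u=Jd$ the *normal part* of $d$. Its density is proportional to $\omega(u)^{n-m}$, where $\omega(u)=\sqrt{1-|u|^2}$. Given $u$, the projection of $d$ onto $\ker J$ is uniform in a ball of radius $\omega(u)$. Therefore, for $0<\gamma<n-m$, $\xi\in\mathbb R^n$ and $t\ne0$,

$$\mathbb E\big[\,|\xi+td|^{-\gamma}\,\big|\,u\big]\le C\big(|t|\,\omega(u)\big)^{-\gamma}. \tag{6}$$

We begin with the upper bound.

**Proposition 4.1** *Let $k_\delta$ be the first index with $P(x^k)\le\delta$. If $\ell_0\le\bar\ell$, then $\mathbb E\,k_\delta\le C\delta^{-m/2}$.*

*Proof* Choose Λ so that $r\le\Lambda\ell/2$ on $\mathcal L$. For a small fixed $\eta\le1/2$, consider the directions satisfying

$$\Big|d+\frac{x}{\Lambda\ell}\Big|\le\eta,\qquad \Big|Dw(x)d+\frac{w(x)}{\Lambda\ell}\Big|\le\eta\ell. \tag{7}$$

They lie in the unit ball. Since $Dw(x)x-w(x)=O(\ell^2)$, the second expression vanishes at a point within $O(\ell)$ of $-x/(\Lambda\ell)$. From that point we may move by $\eta/4$ within $\ker Dw(x)$ and by $c\ell$ orthogonally to it. So (7) has probability at least $c\ell^m$.

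For these directions and $0<t\le\Lambda\ell$, parts (ii) and (iii) of Lemma 2.1 give

$$P(x+td)-P(x)\le-\frac{t}{\Lambda\ell}\big(\langle\nabla Q(x),x\rangle+\rho\big)+C\eta\ell t+Ct^2\le-\frac{t\ell}{4\Lambda}+Ct^2 .$$

Hence all $t\in\,]0,c_0\ell]$ are acceptable, for a constant $c_0$ that we take with $\nu c_0^2\le1$.

Call an iteration *productive* if $P(x')\le(1-\nu c_0^2/4)P(x)$. Call it *short* if $\alpha\le c_0\ell$, and *long* otherwise. A short iteration satisfying (7) has $|t|>c_0\ell/2$, so it is productive.

Only boundedly many productive iterations start in the range $2^j\delta<P\le2^{j+1}\delta$. The expected number of short iterations in this range is thus at most $C(2^j\delta)^{-m/2}$. These bounds sum to $C\delta^{-m/2}$.

An unproductive success has $|t|<c_0\ell/2$ and $\ell'>\ell/2$, so the next iteration is short. The same is true after a short failure. Thus a long iteration is the first iteration, or follows a productive one, or follows a long failure. Before $k_\delta$ there are $O(\log(1/\delta))$ productive iterations, and each run of long failures has length $O(\log(1/\delta))$. Long iterations therefore contribute only $O(\log^2(1/\delta))$. □

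The lower bound is harder, because the stepsizes depend on the whole history and could steer the iterates toward $x^\star$. We show that, apart from rare iterations, the search collapses geometrically onto the active manifold (Lemma 4.2). During the collapse, the stepsizes asymptotically depend only on the normal parts of the directions. The landing point is therefore too spread out to be close to $x^\star$ (Lemma 4.3).

**Lemma 4.1**

(i) *There is a constant $C_1$ such that, with $\mathcal E=\{|u|\le C_1r\}$,*

$$|t|\le C\rho/|u|+Cr\,\mathbf 1_{\mathcal E}.$$

(ii) *Let $\hat r=\inf\{|x+td|: t=0\text{ or }\pm t\in\alpha2^{\mathbb Z}\}$. For $0<\gamma<n-m$ and measurable $\chi\ge0$,*

$$\mathbb E[\chi(u)\,\hat r^{-\gamma}]\le Cr^{-\gamma}\int_{|u|\le1}\chi(u)\,du .$$

We call an iteration *exceptional* if $\mathcal E$ occurs. Note that $r'\ge\hat r$.

*Proof* (i) Let $\ell\le\bar\ell$. Since $P(x')\le P(x)$ and $|t|\le C\ell$, Lemma 2.1(iii) gives

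$$c|t||u|\le\psi(tu)\le\psi(w+tu)+\psi(-w)\le C\rho+C\ell|t|.$$

If $\rho\ge r^2$, the right-hand side is at most $C\rho$. If $\rho<r^2$, then $\ell\le Cr$ and $|t|\le Cr$. In that case the last term is absorbed by the left-hand side when $|u|>C_1r$ and $C_1$ is large.

For $\ell>\bar\ell$ we have $r\ge c$ and $|t|\le Cr$. We enlarge $C_1$ so that all such iterations are exceptional.

(ii) Steps with $|t|<r/2$ give $|x+td|>r/2$. Summing (6) over the remaining steps, whose moduli form a geometric progression, yields $\mathbb E[\hat r^{-\gamma}\mid u]\le Cr^{-\gamma}\omega(u)^{-\gamma}$. The product of $\omega(u)^{-\gamma}$ with the density of $u$ is bounded. □

Put $\sigma=\rho+\alpha$. The next proof uses a potential that involves the stepsize, as is customary in drift analysis [15].

**Lemma 4.2** *Let $\mathcal G_K$ be the event that none of the first $K$ iterations is exceptional. There is $\kappa<1$ such that, if $\ell_0\le\bar\ell$, then for all $K$*

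$$\mathbb E[\sigma_K^{1/2}\mathbf 1_{\mathcal G_K}]\le C\kappa^K\sigma_0^{1/2}.$$

*Proof* By (2) and $P(x')\le P(x)$, we have $\rho'\le\rho+C\ell|t|$. Outside $\mathcal E$, Lemma 4.1(i) therefore gives

$$\rho'\le\rho\,(1+C\ell/|u|),\qquad \alpha'\le\alpha/2+C\rho/|u|. \tag{8}$$

Fix $M>0$ and suppose that $\alpha\le M\rho$. We claim that $\rho'\le7\rho/8$ with probability at least some $\pi_M>0$, provided $\bar\ell$ is small in terms of $M$.

Let $\xi=-\frac34\big(1+\psi(w)/\psi(-w)\big)w$. By homogeneity, $\psi(w+\xi)\le3\rho/4$ and $\psi(w+2\xi)\ge3\rho/2$. Let $t_*$ be the smallest of $\alpha,2\alpha,4\alpha,\dots$ that is at least $2|\xi|$. Then $t_*\le C_M\rho$.

Consider the event $|t_*u-\xi|\le\rho/(16\operatorname{Lip}\psi)$. It asks $u$ to lie in a ball of radius at least $c_M$ centered at a point of norm at most $1/2$. Its probability is therefore at least some $\pi_M>0$. On this event,

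$$\psi(w+t_*u)\le13\rho/16,\qquad\psi(w+2t_*u)\ge11\rho/8 .$$

By convexity, $\psi(w+tu)-\rho\le-c_Mt$ for $0<t\le t_*$. For $0<t\le2t_*$, both $\nu t^2$ and the error in Lemma 2.1(iii) are at most $C_M\ell t$. Hence, for small $\bar\ell$, the steps $\alpha,\dots,t_*$ are acceptable, $2t_*$ is not, and $\rho'\le7\rho/8$. This proves the claim.

Let $U=\rho^{1/2}+\eta\alpha^{1/2}$. Since $\mathbb E|u|^{-1/2}<\infty$, (8) and the claim give

$$\mathbb E[U'\mathbf 1_{\mathcal E^c}]\le\big(1+C\ell^{1/2}-\pi\mathbf 1_{\{\alpha\le M\rho\}}\big)\rho^{1/2}+\eta\big(2^{-1/2}\alpha^{1/2}+C_2\rho^{1/2}\big).$$

Here $\pi=(1-\sqrt{7/8})\pi_M$, and $C_2$ does not depend on $M$. Choose $M$ with $C_2M^{-1/2}\le0.09$, and then $\eta=\pi/(2C_2)$.

If $\alpha\le M\rho$, the right-hand side is at most $(1-\pi/2+C\ell^{1/2})\rho^{1/2}+0.8\,\eta\alpha^{1/2}$.

If $\alpha>M\rho$, it is at most $(1+C\ell^{1/2})U-0.2\,\eta\alpha^{1/2}$, and $U\le(M^{-1/2}+\eta)\alpha^{1/2}$.

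For small $\bar\ell$, both bounds are at most $\kappa U$ with $\kappa<1$. Iterating proves the lemma, since $U$ is comparable to $\sigma^{1/2}$. □

**Lemma 4.3** *Let $0<\gamma<n-m$. There is a constant $C$ such that, for each $K\ge1$,*

$$\mathbb E\,r_K^{-\gamma}\le CK^{\gamma+1}r_0^{-\gamma}$$

*whenever $\ell_0$ is below a positive threshold depending on $K$.*

*Proof* Take any sequence of initial states $(x_i^0,\alpha_i^0)$ with $\epsilon_i:=|x_i^0|\to0$, and run LS from all of them with the same directions. It suffices to show that, along a subsequence, $\mathbb E|x_i^K/\epsilon_i|^{-\gamma}$ has a limit at most $CK^{\gamma+1}$, with $C$ independent of $K$ and of the sequence.

Define $\theta_i\in[1,2[$ by $\alpha_i^0/\epsilon_i\in\theta_i2^{\mathbb Z}$. Every trial step of run $i$ belongs to $\pm\epsilon_i\theta_i2^{\mathbb Z}$. After passing to a subsequence,

$$x_i^0/\epsilon_i\to\xi^0,\qquad\theta_i\to\theta,\qquad\alpha_i^0/\epsilon_i\to\bar\alpha^0\in[0,\infty].$$

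*Step 1.* We show by induction that, almost surely, $t_i^k/\epsilon_i\to\tau^k$ and $\alpha_i^{k+1}/\epsilon_i\to\bar\alpha^{k+1}$, where the limits depend only on $u^0,\dots,u^k$.

If this holds for the indices below $k$, then

$$x_i^k/\epsilon_i\to\xi^k:=\xi^0+\sum_{j<k}\tau^jd^j,\qquad w(x_i^k)/\epsilon_i\to\bar w:=J\xi^0+\sum_{j<k}\tau^ju^j .$$

Put $H(\tau)=\psi(\bar w+\tau u^k)-\psi(\bar w)$. Define $H_i$ in the same way, with $w(x_i^k)/\epsilon_i$ in place of $\bar w$. By Lemma 2.1(iii), uniformly for bounded τ, the step $\epsilon_i\tau$ is acceptable if and only if

$$H_i(\tau)+o(1)|\tau|\le0. \tag{9}$$

The function $H$ is convex, vanishes at $0$, and is almost surely coercive. Level sets of ψ have measure zero, so almost surely $H$ has no zero on $\Gamma=\pm\theta2^{\mathbb Z}$. Let $\tau_*$ be the element of Γ of largest modulus at which $H<0$, with $\tau_*=0$ if there is none.

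By Lemma 4.1(i), $t_i^k/\epsilon_i$ is bounded in $i$. By (9), $H<0$ at each of its nonzero limit points. Hence $\limsup_i|t_i^k|/\epsilon_i\le|\tau_*|$. There are three cases.

- If $\bar\alpha^k>|\tau_*|$, the iteration fails for large $i$. So $\tau^k=0$ and $\bar\alpha^{k+1}=\bar\alpha^k/2$.
- If $\bar\alpha^k=\tau_*=0$, then $\tau^k=\bar\alpha^{k+1}=0$.
- If $\tau_*\ne0$ and $\bar\alpha^k\le|\tau_*|$, put $\tau_{*i}=\tau_*\theta_i/\theta$. For large $i$ we have $\alpha_i^k\le\epsilon_i|\tau_{*i}|$. By convexity, there is $c'>0$ independent of $i$ such that $H_i(\tau)\le-c'|\tau|$ and $H_i(-\tau)\ge c'|\tau|$ for τ between $0$ and $\tau_{*i}$. Also $H(2\tau_*)>0$. By (9), the linesearch returns $\epsilon_i\tau_{*i}$ for large $i$. So $\tau^k=\tau_*$ and $\bar\alpha^{k+1}=|\tau_*|$.

In each case the limits depend only on $u^0,\dots,u^k$.

*Step 2.* Take $\gamma_1\in\,]\gamma,n-m[$. Lemma 4.1(ii) gives $\mathbb E|x_i^K/\epsilon_i|^{-\gamma_1}\le C^K$. By uniform integrability, $\mathbb E|x_i^K/\epsilon_i|^{-\gamma}\to\mathbb E|\xi^K|^{-\gamma}$.

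Condition on $u^0,\dots,u^{K-1}$. The $\tau^k$ are then constants, and the $d^k$ remain independent. If $\sum_k|\tau^k|\le1/2$, then $|\xi^K|\ge1/2$. Otherwise $|\tau^j|\ge1/(2K)$ for some $j$, and (6) applied to $d^j$ bounds the conditional expectation of $|\xi^K|^{-\gamma}$ by $CK^\gamma\sum_k\omega(u^k)^{-\gamma}$. Since $\mathbb E\,\omega(u)^{-\gamma}<\infty$, we obtain $\mathbb E|\xi^K|^{-\gamma}\le CK^{\gamma+1}$. □

We can now bound the probability of finding a δ-solution, counting rejected trial points as well as iterates.

**Proposition 4.2** *Let $0<\beta<\min\{m,n-m\}$ and $x^0\in\mathcal L\setminus\{0\}$. Let $T$ be a bounded stopping time, so that $\{T>k\}$ is decided before $d^k$ is drawn. The probability that $x^0$, or a point evaluated in the first $T$ iterations, is a δ-solution is at most*

$$C\delta^{\beta/2}\Big(r_0^{-(n-m)}+\mathbb E\sum_{k<T}\ell_k^{\,m-\beta}\Big).$$

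*Proof* Choose $a\in\,]0,1/2[$ so small that $\gamma=\beta+a$ satisfies $\gamma/(1-2a)<n-m$. Put

$$V=\sigma^ar^{-\gamma},\qquad W=\ell^{\,m-\beta}.$$

Then $W_k$ is nonincreasing, and $r^{m-\beta}\le CW$.

*Step 1: a drift inequality.* By Lemma 4.1(i), $\sigma'\le\sigma+C|t|\le C\sigma/|u|+Cr\mathbf 1_{\mathcal E}$. Lemma 4.1(ii) then gives

$$\mathbb E V'\le C(V+W),\qquad \mathbb E[V'\mathbf 1_{\mathcal E}]\le C(\ell^{\,m-a}V+W). \tag{10}$$

For small $\ell_0$, Hölder's inequality and Lemmas 4.2 and 4.3 give

$$\mathbb E[V_K\mathbf 1_{\mathcal G_K}]\le\big(\mathbb E[\sigma_K^{1/2}\mathbf 1_{\mathcal G_K}]\big)^{2a}\big(\mathbb E\,r_K^{-\gamma/(1-2a)}\big)^{1-2a}\le C\kappa^{2aK}K^{\gamma+1}V_0 .$$

Fix $K$ so that the last expression is at most $V_0/4$. Summing over the possible positions of an exceptional iteration and using (10), we get

$$\mathbb E[V_K\mathbf 1_{\mathcal G_K^c}]\le C(\ell_0^{\,m-a}V_0+W_0).$$

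Hence, for $\ell_0$ below a fixed threshold,

$$\mathbb EV_K\le\tfrac12V_0+CW_0. \tag{11}$$

Above this threshold we have $V_0\le C$ and $W_0\ge c$, so (11) follows from (10). Thus (11) holds from every state.

Continue the process beyond $T$. By (11),

$$\mathbb E[V_{k+K}\mathbf 1_{\{T>k+K\}}]\le\mathbb E\big[(\tfrac12V_k+CW_k)\mathbf 1_{\{T>k\}}\big].$$

Sum over $k$, and bound the first $K$ terms by (10). All sums are finite, and $V_0+W_0\le Cr_0^{-(n-m)}$. We obtain

$$\mathbb E\sum_{k<T}(V_k+W_k)\le CS,\qquad S:=r_0^{-(n-m)}+\mathbb E\sum_{k<T}W_k . \tag{12}$$

*Step 2: iterates.* By Lemma 2.1(i), every δ-solution has norm at most $r_\delta:=C\sqrt\delta$. We have

$$(r'^{-\beta}-r^{-\beta})^+\le Cr'^{-\beta}\min\{1,|t|/r\}\le Cr'^{-\beta}\big((\rho/r)^a|u|^{-a}+\mathbf 1_{\mathcal E}\big).$$

By Lemma 4.1(ii), the expectation of the right-hand side is at most $C(V+W)$. So (12) gives $\mathbb E\max_{k\le T}r_k^{-\beta}\le CS$. By Markov's inequality,

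$$\Pr\big(\min_{k\le T}r_k\le2r_\delta\big)\le C\delta^{\beta/2}S .$$

*Step 3: trial points.* Suppose that $r>2r_\delta$ and that a trial point $x+td$ is a δ-solution. Then $|t|\ge r/2$ and $\hat r\le r_\delta$. By Lemma 2.1(i),

$$|t||u|\le|Jx|+|J(x+td)|\le C(r^2+\rho),$$

so $|u|\le C(r+\rho/r)$. By Markov's inequality and Lemma 4.1(ii), the conditional probability of this event is at most

$$Cr_\delta^{\beta}\,r^{-\beta}(r+\rho/r)^m\le C\delta^{\beta/2}(W+V).$$

The last inequality uses $\rho\le Cr$ and $a<m$. Summing over $k<T$ by (12), and adding the bound of Step 2, completes the proof. □

**Theorem 4.1** *Under Assumptions 2.1 and 2.2, with ε fixed as in Sect. 2, there is a neighborhood $\mathcal U$ of $x^\star$ with the following property. Let LS start at $x^0\in\mathcal U\setminus\{x^\star\}$, and let $N_\delta$ be the number of evaluations up to the first δ-solution. Then, for each $0<\beta<\min\{m,n-m\}$ and all $\eta>0$,*

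$$\mathbb EN_\delta\le C\delta^{-m/2},\qquad\limsup_{\delta\to0}\ \Pr\big(N_\delta\le\eta\,\delta^{-m/2}\big)\le C\eta^{\beta/m}.$$

*Moreover, $k^{2/m}\big(P(x^k)-P(x^\star)\big)$ is bounded away from $0$ and from $\infty$ in probability.*

*Proof* Take $\mathcal U=\{\ell\le\bar\ell\}$. The first bound follows from Proposition 4.1. That proposition also gives

$$\Pr\big(P(x^k)>\delta\big)\le C\delta^{-m/2}/k. \tag{13}$$

Integrating this tail, $\mathbb E\,\ell_k^{\,m-\beta}\le Ck^{-1+\beta/m}$ for $k\ge1$. By Proposition 4.2 with $T=N$, the probability of meeting a δ-solution within $N$ iterations is at most

$$C\delta^{\beta/2}\big(r_0^{-(n-m)}+N^{\beta/m}\big). \tag{14}$$

Taking $N=\lceil\eta\delta^{-m/2}\rceil$ gives the second bound. The last assertion follows from (13) and (14), with $N=k$ and δ a multiple of $k^{-2/m}$. □

**Remark 4.1** The mechanism in Lemma 4.2 agrees with an observation in [1, Sect. 5]. On the first test set there, the local search reduced the constraint violation but left the objective values almost unchanged.

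## 5 Combining the Global and the Local Search

Following [1], we call a *two-phase method* any procedure that repeats these operations for $j=1,2,\dots$:

1. Run DIRECT on $P$ from the initial box, with a selection satisfying (S), for $N_j\ge1$ evaluations.
2. Run LS from a best center for $T_j$ iterations.

The selection rule and the stopping decisions may depend on everything observed so far. The cost is the total number of evaluations in all runs.

**Theorem 5.1** *Let $1\le m\le n-1$.*

(i) *Take $N_j\le2^j$ as large as the basic rule with resolution $4^{-j}$ allows, and $T_j=2^j$. On every problem satisfying Assumptions 2.1 and 2.2, with ε fixed as in Sect. 2, the expected cost of finding a δ-solution is at most*

$$C\min\big\{\delta^{-m/2},\ \delta^{-(n-m)/2}\log(1/\delta)\big\}.$$

(ii) *Consider Problem (3) with fixed $\varepsilon\le1/(5m)$, and let $0<\beta<\min\{m,n-m\}$. There is a constant $C$ such that every two-phase method evaluates a δ-solution within its first $N$ evaluations with probability at most $CN\delta^{\beta/2}$.*

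*In particular, for every $\eta>0$, the probability of success on Problem (3) within $\delta^{-\min\{m,n-m\}/2+\eta}$ evaluations tends to zero as $\delta\to0$.*

*Proof* (i) Stage $j$ costs $O(2^j)$ evaluations. By Proposition 3.1, DIRECT alone succeeds once $2^j\ge C\delta^{-(n-m)/2}\log(1/\delta)$.

The same proposition shows that the best center lies in $\mathcal U$ for all $j$ beyond a constant. By (13), stage $j$ then fails with conditional probability at most $1/4$, as soon as $2^j\ge C\delta^{-m/2}$. Summing a geometric series bounds the expected cost by $C\delta^{-m/2}$.

(ii) Suppose that a run of DIRECT can meet a δ-solution within $N$ evaluations. Completing its current division, Theorem 3.1 gives $\delta\ge cN^{-2/(n-m)}$. Then $CN\delta^{\beta/2}\ge1$ for large $C$, and there is nothing to prove. So we need only consider the local searches.

Stop the method when the budget $N$ is exhausted, and let $T_j$ now count the iterations begun by the $j$th local search. Each $T_j$ is a bounded stopping time. Summing over the local searches that are started, we have $\sum_j(N_j+T_j)\le N$.

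Take $P_0$ at least as large as the value at the center of $\mathcal D$, so that all starting points lie in $\mathcal L$. By Theorem 3.1, the $j$th starting point satisfies $r_0^{-(n-m)}\le CN_j$. By Proposition 4.2, conditionally on the history up to its start, the $j$th local search meets a δ-solution with probability at most $C\delta^{\beta/2}(N_j+\mathbb E\,T_j)$. Taking expectations and summing over $j$ gives the bound. □

**Remark 5.1** Suppose that the partition is kept between stages and that at most $N'\ge1$ local searches are started from best centers. The same proof bounds the probability in (ii) by $CN'N\delta^{\beta/2}$. The exponent is therefore unchanged when $N'=N^{o(1)}$.

**Remark 5.2** Suppose that local searches may start from arbitrary centers in $\mathcal L$, as often as desired. Since $P\le Cr$ on $\mathcal L$, Theorem 3.1 gives $r_0\ge cN^{-2/(n-m)}$ for every center. The bound in (ii) becomes $CN^3\delta^{\beta/2}$. So the cost remains at least $\delta^{-\min\{m,n-m\}/6+o(1)}$. We do not claim that this last exponent is sharp.

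## 6 Conclusions

We have determined the cost exponents of a derivative-free exact penalty approach on smooth nondegenerate problems with $1\le m\le n-1$ active constraints and a fixed exact penalty parameter. The exponent is $m/2$ for the random linesearch on every such problem. In the worst case it is $(n-m)/2$ for DIRECT and $\min\{m,n-m\}/2$ for two-phase methods.

These bounds concern the methods and not the intrinsic difficulty of the problems. They apply even when a suitable penalty parameter is known from the outset, so they do not arise from the updating rule. The loss comes from the kink that makes the penalty function exact. To do better, one has to change the sampling, for instance by adapting the directions to the active constraints, or change the merit function.
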